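# Why Fast Data Processing Leads to Min-Max Rules: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kreinovich, Nguyen, and Sriboonchitta explained the success of fuzzy data processing by a theorem about networks whose layers compute minima (Min), maxima (Max), or functions of one variable (NL). For two or more inputs, among 2-layer networks and 3-layer networks with one NL layer, only the types NL-Min-Max and NL-Max-Min approximate all continuous functions on boxes.

In this paper, we give a simpler, self-contained proof. Universality comes from minimizing the given function over nested cubes. All the impossibility statements come from one observation about the four corners of a square. The same proof identifies the universal Min/Max/NL types of every depth.

## 1 Formulation of the Problem: A Search for a Simple Explanation

**A theorem that explains fuzzy rules.** Fuzzy rules often work well even when no expert has supplied them. The authors of [3] propose a reason: minima, maxima, and functions of one variable are fast operations, and their shallowest universal combinations are exactly the two usual forms of fuzzy rule bases. This main theorem is Proposition 4 of [3]. It has a positive part (two types of networks are universal) and a negative part (their competitors are not).

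**How the positive part has been proved.** In [3], trapezoidal membership functions are placed on a grid whose step is chosen by uniform continuity. The resulting function is then estimated from above and from below.

The shortest construction known to us takes a maximum of pyramids
$$f(z)-C\cdot\max_i|x_i-z_i|.$$
It goes back to McShane [4] and is used for networks by Zhang et al. [9]. It applies directly to Lipschitz functions. For a general continuous function, a pyramid with its apex on the graph may fail to stay below the graph, whatever its slope: take $-\sqrt{|x|}$ at $z=0$. So an additional approximation step is needed.

One can also use the lattice form of the Stone–Weierstrass theorem [8]. Its proof combines two-point interpolation with two compactness arguments.

**How the negative part has been proved.** In [3], the types are divided into several groups, which are treated by separate arguments with two different test functions.

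**What we do in this paper.** For the positive part, we read the membership functions off the approximated function itself. Each rule is then automatically below this function and touches it. There is no grid, no slope or width to choose, and no distinction between near and far points. For the negative part, we show that every competitor produces two equal outputs on the same four points.

*Comment.* Several ingredients are classical. Minimization over a cube is the erosion of mathematical morphology [7]. Our covering argument is the last step of Stone's proof [8]. Exact representations by infinitely many minorants are familiar from fuzzy normal forms [5] and from abstract convexity [6]. Four-point tests already appear in [3]. What we contribute is the use of formula (1) below as a membership function, and a single test that covers all the non-universal types. We do not know of an earlier proof along these lines.

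## 2 Nested Cubes and Four Corners Are Enough: Main Results

**Networks.** A *network* is a finite sequence of layers, each containing finitely many units of one kind:

- an NL unit applies a continuous function to one argument;
- a Min unit returns the smallest of its one or more arguments;
- a Max unit returns the largest of its one or more arguments.

Different NL units may use different functions. The first layer takes its arguments from the inputs $x_1,\dots,x_n$, and every later layer takes them from the preceding layer. The last layer has one unit, whose output we denote by $a(x)$. The *type* of a network lists the kinds of its layers, starting from the input.

**Definition.** A type is *universal* (for $n$ inputs) if, given a continuous $f:\mathbb R^n\to\mathbb R$ and numbers $\Delta,\varepsilon>0$, some network of this type satisfies $|a(x)-f(x)|\le\varepsilon$ on the box $[-\Delta,\Delta]^n$.

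*Comment.* Functions defined only on the box are also covered: extend them to $\mathbb R^n$ by clipping each input to $[-\Delta,\Delta]$. For $n=1$, one NL unit suffices, so the question is of interest only for $n\ge2$.

**Proposition 1.** *Let $n\ge2$.*

- *The types NL-Min-Max and NL-Max-Min are universal.*
- *No other Min/Max/NL type with at most three layers is universal. Every network of such a type differs from $x_1\cdot x_2$ by at least $1/2$ at some point of $[-4,4]^n$.*

*Comment.* This contains all of Proposition 4 of [3], and it drops the restriction to a single NL layer.

**Main idea.** To a point $z$, we assign the following rule: given $x$, return the least value of $f$ on the smallest cube that is centered at $z$ and contains $x$. This value cannot exceed $f(x)$. The size of the cube is set by whichever coordinate of $x$ is farthest from that of $z$, so the rule is a minimum of functions of one variable. The price of this simplicity is that we use minima of $f$, and not just its sampled values.

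**What about neural networks?** Proposition 1 of [3] is a companion result in which Min and Max are replaced by linear (L) units, computing $w_0+\sum_j w_jy_j$ from their arguments $y_j$. For completeness, we prove it too.

**Proposition 2.** *Let $n\ge2$, and consider the L/NL types that have either two layers, or three layers of which exactly one is NL.*

- *The type L-NL-L is universal.*
- *None of the others is universal.*

*Comment.* We claim no novelty for the positive part of Proposition 2, which [3] quotes from the literature. We use exponentials, as in [2], and Bernstein's argument [1].

## 3 Auxiliary Result: What If We Allow More Layers?

**Formulation of the problem.** Can additional layers rescue a type that is not universal? The proof of Proposition 1 gives a complete answer.

**Proposition 3.** *Let $n\ge2$. A Min/Max/NL type is universal if and only if, by deleting zero or more of its layers, we can obtain one of the types*

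*NL-Min-Max, NL-Max-Min, NL-Min-NL-Min, NL-Max-NL-Max.*

**Discussion.** By de Morgan's laws, the last two types can imitate the first two. So every universal Min/Max/NL type, however deep, has room for one of the two forms of a fuzzy rule base.

## A Proofs

Throughout, $\|v\|=\max_i|v_i|$.

**Proof of Proposition 1.**

*Positive part.* For $z\in\mathbb R^n$ and $t\in\mathbb R$, let
$$s_z(t)=\min_{\|v\|\le1}f(z+tv).\tag{1}$$
This is the least value of $f$ on the cube with center $z$ and half-side $|t|$. It is continuous in $t$, since $f$ is uniformly continuous on bounded sets. Among concentric cubes, the largest one gives the least minimum, so
$$R_z(x)\stackrel{\rm def}{=}\min_i s_z(x_i-z_i)=\min\{f(y):\|y-z\|\le\|x-z\|\}.\tag{2}$$
Hence $R_z(x)\le f(x)$ for all $x$, with equality at $x=z$.

The open set $\{x:R_z(x)>f(x)-\varepsilon\}$ thus contains $z$. By compactness, finitely many of these sets, say those with $z\in Z$, cover the box. On the box, the NL-Min-Max network
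$$a(x)=\max_{z\in Z}\ \min_i\ s_z(x_i-z_i)$$
therefore satisfies $f-\varepsilon<a\le f$. Applying this to $-f$ and changing the sign gives an NL-Max-Min network for $f$.

*Negative part.* Consider the four *corners*
$$x_1\in\{1,2\},\qquad x_2\in\{3,4\},\qquad x_i=0\ \text{ for } i>2.$$
There, the product $x_1x_2$ takes the distinct integer values $3,4,6,8$. So it suffices to find two corners at which $a$ has the same value: at one of them, the error is at least $1/2$.

The inputs are ordered in the same way at all four corners. Hence, on the corners, each unit that precedes all NL layers merely copies one fixed input, and we can delete the layers of such units. We can also merge adjacent layers of the same kind. What remains is empty or starts with NL. Since NL-Min-Max and NL-Max-Min are excluded, it contains at most one layer other than NL. So, on the corners,
$$a(x)=h\Big(\max_k g_k(x_{i_k})\Big)\quad\text{or}\quad a(x)=h\Big(\min_k g_k(x_{i_k})\Big)\tag{3}$$
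for some functions $h,g_k$ of one variable, where $k$ may take just one value.

In the first case, choose an index $k$ and a corner $x$ for which $g_k(x_{i_k})$ is the largest. Another corner has the same coordinate $x_{i_k}$, so this largest value occurs there too. Thus $a$ has the same value at these two corners. In the second case, choose the smallest value instead. The proposition is proven.

*Comment.* The impossibility argument does not use continuity of the NL units. It does use the fact that the corners lie on one side of the diagonal $x_1=x_2$. The square $\{0,1\}^2$ used in [3] would not work for all types, since there $x_1x_2=\min(x_1,x_2)$.

*Comment.* For $0\le f\le1$, the construction of [3] also gives NL-Max-Min networks with *normalized* membership functions, i.e., functions with values in $[0,1]$ that attain the value 1. To get these here, use
$$S_z(t)=\max\Big(\max_{\|v\|\le1}f(z+tv),\ \min(1,|t|/\Delta)\Big).$$
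Each $S_z(x_i-z_i)$ equals 1 at $x_i=\Delta$ or at $x_i=-\Delta$. Also, $\max_iS_z(x_i-z_i)\ge f(x)$, with equality at $x=z$. The covering argument then applies with the inequalities reversed.

**Proof of Proposition 2.**

*Positive part.* In the variables
$$u_i=\frac{e^{x_i}-e^{-\Delta}}{e^{\Delta}-e^{-\Delta}},$$
the box becomes $[0,1]^n$, and $f(x)=g(u)$ for a continuous function $g$. Choose $\delta>0$ such that $\|u'-u\|\le\delta$ implies $|g(u')-g(u)|\le\varepsilon/2$.

Let $U_i$ be the frequency of heads in $N$ tosses of a coin whose probability of heads is $u_i$, all $nN$ tosses being independent. The expected value $p(u)=E[g(U)]$ is a polynomial in $u$. Each $U_i$ has mean $u_i$ and variance at most $1/(4N)$, so Chebyshev's inequality gives $P(\|U-u\|>\delta)\le n/(4N\delta^2)$. Hence, for large $N$ and all $u\in[0,1]^n$,
$$|p(u)-g(u)|\le\frac\varepsilon2+2\max|g|\cdot\frac{n}{4N\delta^2}\le\varepsilon.$$
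Being a polynomial in $e^{x_1},\dots,e^{x_n}$, the function $p(u)$ is a finite sum $\sum_kW_k\exp\big(\sum_iw_{ki}x_i\big)$. This is an L-NL-L network.

*Negative part.* We again try to approximate $x_1x_2$, with all other inputs equal to 0.

The types L-L, NL-NL, NL-L, and NL-L-L compute sums of functions of one input. As observed in [3], such sums satisfy the rectangle identity, which here reads
$$a(1,3)+a(2,4)=a(1,4)+a(2,3).$$
For the product, the two sides are 11 and 10, so the error is at least $1/4$ at some corner.

The types L-NL and L-L-NL compute $s(w_0+w_1x_1+w_2x_2)$. By symmetry, we may assume that $|w_1|\le|w_2|$, so $w_1=tw_2$ for some $t\in[-1,1]$. Then $a(1,1)=a(0,1+t)$, while the product equals 1 and 0 at these points. So the error is at least $1/2$ at one of them. The proposition is proven.

**Proof of Proposition 3.** The first two listed types are universal by Proposition 1. In an NL-Max-Min network, replace each Max unit by means of the identity $\max_iy_i=-\min_i(-y_i)$, and absorb the inner sign into the first layer. This gives an NL-Min-NL-Min network. In the same way, NL-Min-Max turns into NL-Max-NL-Max. Inserting further layers preserves universality, since a layer of any kind can copy its arguments.

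Conversely, take a universal type, and delete and merge its layers as in the negative part of the proof of Proposition 1. If at most one layer other than NL remained, then (3) would hold on the corners, and the product could not be approximated. So the remaining type begins with NL-Min-Max, with NL-Max-Min, or with NL-$A$-NL-$B$, where $A,B\in\{\text{Min},\text{Max}\}$. In the last case, we get a listed type directly if $A=B$, and after deleting the second NL if $A\ne B$. The proposition is proven.
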